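# Two Scalar Measurements Are Necessary and Sufficient for Almost-Global Complementary Filtering on SO(3) under Rich Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many scalar measurements a memoryless, frame-independent complementary filter on $\mathbf{SO}(3)$ needs in order to converge exponentially from every attitude error other than a half-turn. The measurements and the angular velocity are exact, and the reference vectors rotate as a rigid set. Convergence is required along rich motions, in which the body and the references recurrently approach every pair of orientations. Any two independent scalars suffice, with explicit constant-gain innovations that never increase the error. One scalar never suffices. With two scalars the innovation cannot be continuously differentiable, whereas with four or more it can always be polynomial. Motions that are not rich are also treated. For two scalars with a common direction, the proposed filter converges exponentially whenever any continuous filter with nonincreasing error does. For arbitrary sensors, a convex-hull condition characterizes monotone exponential convergence on a ball of errors, up to an arbitrarily small loss of radius.

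## I. Introduction

Attitude estimators combine integrated angular rates with observations of known directions, whose algebraic treatment goes back to Wahba [1]. The complementary filter of [2] does so with one rotation matrix as its attitude state and a constant gain. It converges almost globally, and this remains true for a single persistently exciting reference vector [3]. When additional observer states are allowed, the exact excitation requirement for vector measurements is also known [4].

A sensor with a failed axis, a Doppler beam or a single photocell returns less than a vector. It gives numbers of the form $a^\top R^\top b$. Alnahhal et al. [5] treated such scalar measurements with a globally convergent Kalman filter on $\mathbb R^9$. Melis et al. [6] designed a Riccati observer on $\mathbf{SO}(3)$ that needs less excitation and estimates gyroscope bias, with a local guarantee. Both propagate a matrix gain.

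The closest work is that of Melis, Berkane, Mahony and Hamel [7], who introduced a constant-gain complementary filter for scalar measurements. Under persistent excitation, they prove almost-global stability when three independent inertial vectors are measured along a common body axis. In that case the scalars determine a complete vector. For two scalars with a common direction, they assume an alignment condition and guarantee a basin of radius less than $\pi/2$. This leaves open whether three scalars are needed, whether the scalars must determine a vector, and what can be done when they share no direction.

This work answers these questions for exact measurements and rigidly rotating references. Throughout, *almost global* means that the basin contains every error of angle less than $\pi$. Along rich motions, any two independent scalars admit an almost-global, exponentially convergent filter, and one scalar does not (Theorem 1). Three is the minimum for continuously differentiable filters. The two-scalar filters are one-sided: they act only when the correction brings the estimate closer to *every* attitude consistent with the measurement. Their excitation conditions are more demanding than those of [7], and Theorems 2 and 5 show to what extent this is unavoidable.

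Several ingredients come from elsewhere. Moving closer to every feasible point is Fejér monotonicity [8], and one-sided use of a sign-ambiguous measurement underlies convex phase retrieval [9], [10]. Linear equations in Rodrigues parameters and in quaternions are used for complete vectors in [11], [12]. Combining quadratic constraints into convex ones is the aggregation idea of [13]. One of the obstructions below refines the topological argument of [14].

## II. Preliminary Material

### A. Notation

Write $[x]_\times$ for the cross-product matrix, $[c]_+=\max(c,0)$, and $\pi_x=I_3-xx^\top$ for $x\in\mathbb S^2$. The angle of $E\in\mathbf{SO}(3)$ is $\theta(E)\in[0,\pi]$, and $d(E,F)=\theta(EF^\top)$ is the bi-invariant distance.

The rotation with Rodrigues vector $z$ has angle $2\arctan|z|$ and is given by

$$
\mathcal R(z)=\frac{(1-|z|^2)I_3+2zz^\top+2[z]_\times}{1+|z|^2}. \tag{1}
$$

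It satisfies Cayley's identity

$$
\mathcal R(z)x=x'\iff x'-x=z\times(x+x'). \tag{2}
$$

For unit vectors with $x+x'\ne0$, the solutions $z$ form a line with direction $x+x'$.

Quaternions are identified with $\mathbb R^4$ and pure quaternions with $\mathbb R^3$. A unit quaternion $q$ represents $x\mapsto qx\bar q$. Thus $\mathcal R(z)$ is represented by $(1+z)/\sqrt{1+|z|^2}$.

### B. System equations and measurements

The attitude and the outputs satisfy

$$
\dot R=R[\Omega]_\times,\qquad y_i=a_i^\top R^\top b_i,\qquad b_i=Q\beta_i,\qquad i=1,\dots,m,
$$

where $\Omega(t)\in\mathbb R^3$ and $Q(t)\in\mathbf{SO}(3)$ are known. The constant unit vectors $a_i,\beta_i$ form the *sensor suite*. The scalars are always assumed independent, meaning that the matrices $\beta_ia_i^\top$ are linearly independent. Constant references correspond to $Q\equiv I_3$.

Let $X=Q^\top R$ have quaternion $q$. Then $y=h(X)$, where

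$$
h_i(X)=\beta_i^\top Xa_i=q^\top A_iq
$$

for linearly independent, symmetric, traceless matrices $A_i$. An attitude or a unit quaternion is *consistent* if it produces the measured output.

**Definition 1.** A *motion* is a Lipschitz curve $(Q,R):[0,\infty)\to\mathbf{SO}(3)^2$. It is *rich* if, for every nonempty open $U\subset\mathbf{SO}(3)^2$, there is $\delta>0$ such that it meets $U$ in every time interval of length $\delta$. Richness of $R$ alone is defined in the same way on $\mathbf{SO}(3)$.

For example, let the six Euler angles of $Q$ and $R$ advance at constant, rationally independent rates. This motion is analytic, and it is rich by Kronecker's theorem. Richness is deliberately demanding: a filter that fails along a rich motion cannot be rescued by any weaker excitation hypothesis.

**Definition 2.** A *filter* is an observer

$$
\dot{\hat R}=\hat R[\Omega]_\times+[\Delta]_\times\hat R,\qquad \Delta=Q\,D(\hat X,y),\qquad \hat X=Q^\top\hat R, \tag{3}
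$$

where $D:\mathbf{SO}(3)\times h(\mathbf{SO}(3))\to\mathbb R^3$ is bounded, Borel, and Lipschitz in $\hat X$ uniformly in $y$. It is *continuous* or *polynomial* if $D$ is. It is $C^1$ if $D$ and $\partial D/\partial\hat X$ are continuous.

The form of $\Delta$ says that the innovation has no memory and does not depend on the choice of inertial frame. The filter of [7] has this form.

The error $\tilde R=\hat RR^\top$ obeys $\dot{\tilde R}=[\Delta]_\times\tilde R$. Let $\tilde\theta$ be its angle and $u$ its axis, so that $\dot{\tilde\theta}=u^\top\Delta$ for $0<\tilde\theta<\pi$. For $\tilde\theta<\pi$, define $z$ by $R=\mathcal R(z)\hat R$. Then $z=-\tan(\tilde\theta/2)u$, and

$$
W:=\ln(1+|z|^2)\qquad\text{satisfies}\qquad \dot W=-z^\top\Delta. \tag{4}
$$

**Definition 3.** A filter is *$\theta^\star$-monotone* if $z^\top\Delta\ge0$ for all $Q,R,\hat R$ with $\tilde\theta<\theta^\star$. It is *monotone* if this holds with $\theta^\star=\pi$.

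Along a given motion, it *converges exponentially from* $\theta_0\in(0,\pi)$ if there are $C,\gamma>0$ such that

$$
\tilde\theta(t)\le Ce^{-\gamma(t-t_0)}\tilde\theta(t_0)\quad\text{whenever } t\ge t_0\ge0,\ \tilde\theta(t_0)\le\theta_0 .
$$

It is *almost globally exponentially stable* (AGES) if this holds for every $\theta_0<\pi$, with constants depending on $\theta_0$.

**Definition 4.** For a bounded Borel function $w(\hat R,t)\ge0$, condition $\mathrm{PE}(w,\theta_0)$ holds if there are $\delta,\mu>0$ such that

$$
\int_t^{t+\delta}w(ER(\tau),\tau)\,d\tau\ge\mu\,\theta(E)
$$

for all $t\ge0$ and all constant rotations $E$ with $\theta(E)\le\theta_0$.

This condition involves only the true motion, not the trajectory of an observer.

## III. Main Results

The following theorem gives the number of scalars required. Its proof is completed in Section III-D.

**Theorem 1 (Number of scalar measurements).** Consider any suite of $m$ independent scalars.

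1. If $m\ge2$, there is a continuous monotone filter that is AGES along every rich motion.
2. If $m=1$, then for no $\theta_0>0$ is there a filter that converges exponentially from $\theta_0$ along every rich motion. Moreover, let $\Delta(t,\hat R,Q,\Omega,y)$ be any continuous innovation that is locally Lipschitz in $\hat R$. It cannot make $\tilde R=I_3$ uniformly stable, and attractive for all $t_0\geq 0$ and $\tilde\theta(t_0)<\pi$, along every rich motion.
3. A $C^1$ filter that is AGES along every rich motion never exists if $m=2$. It exists for some but not all suites if $m=3$. It always exists, and can be chosen polynomial, if $m\ge4$.

### A. Design principles

Three lemmas, proved in the Appendix, guide the designs. The first shows that monotonicity is forced by the convergence requirement.

**Lemma 1.** Let $\theta^\star\in(0,\pi]$. Suppose that along every rich motion a filter gives $\tilde\theta(t)\to0$ whenever $\tilde\theta(0)<\theta^\star$. Then it is $\theta^\star$-monotone.

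**Lemma 2.** Fix a motion and a filter with $|\Delta|\le c_1w$.

(a) Exponential convergence from $\theta_0$ implies $\mathrm{PE}(w,\theta_0)$.

(b) The converse holds if $w$ is Lipschitz in $\hat R$ uniformly in $t$, and there are $c_2>0$ and $\theta'\in(\theta_0,\pi]$ such that $z^\top\Delta\ge c_2w^2$ whenever $\tilde\theta<\theta'$.

Now let $w$ be a continuous function of $(\hat X,X)$. Call $(\theta,u)\in[0,\pi)\times\mathbb S^2$ *detected* if there are $X$ and $c>0$ such that

$$
w\big(\exp(\theta'[u']_\times)X',X'\big)\ge c\,\theta'
$$

for all $(\theta',u',X')$ near $(\theta,u,X)$ with $\theta'\ge0$. For $\theta>0$, it suffices that $w$ be positive at $(\theta,u,X)$.

**Lemma 3.** If for each $\theta\in[0,\pi)$ some $(\theta,u)$ is detected, then $\mathrm{PE}(w,\theta_0)$ holds for all $\theta_0<\pi$ along every rich motion. If every pair is detected, it also holds when $Q\equiv I_3$ and $R$ is rich.

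### B. Observer design and stability analysis

Throughout, $k>0$ is an arbitrary constant gain.

Consider first the two-scalar configurations of [7]. After a change of sign if necessary, either $b_1=b_2$ or $a_1=a_2$.

*Case A ($b_1=b_2$).* Let $b_0=b_1$ and $a_0=a_1\times a_2/|a_1\times a_2|$. Set

$$
p=\hat R\,\pi_{a_0}R^\top b_0,\qquad v=(b_0+p)\times\hat Ra_0 .
$$

*Case B ($a_1=a_2$).* Let $a_0=a_1$ and $b_0=b_1\times b_2/|b_1\times b_2|$. Set

$$
p=\pi_{b_0}Ra_0,\qquad v=b_0\times(\hat Ra_0+p).
$$

The vector $p$ is available. With $\dagger$ denoting the pseudoinverse, it equals $\hat R([a_1\ a_2]^\top)^\dagger y$ in Case A and $([b_1\ b_2]^\top)^\dagger y$ in Case B. The missing component $s=b_0^\top Ra_0$ is known only up to sign. Define

$$
\hat s=b_0^\top\hat Ra_0,\qquad \alpha=\arccos|s|=\arcsin|p|,\qquad\hat\alpha=\arccos|\hat s| .
$$

The proposed innovation is

$$
\Delta=k\,\operatorname{sgn}(\hat s)\,\frac{w}{\sin\alpha}\,v,\qquad w=[\alpha-\hat\alpha]_+, \tag{5}
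$$

with $\Delta=0$ when $w=0$.

**Theorem 2 (Two scalars with a common direction).** Equation (5) defines a continuous monotone filter that is AGES along every rich motion. For an arbitrary motion and $\theta_0<\pi$, the following are equivalent:

(a) $\mathrm{PE}(w,\theta_0)$ holds;

(b) the filter (5) converges exponentially from $\theta_0$;

(c) some continuous monotone filter converges exponentially from $\theta_0$.

*Proof.* The vector $v$ is the sum of $b_0\times\hat Ra_0$ and a vector of norm $|p|$. Hence

$$
|\sin\hat\alpha-\sin\alpha|\le|v|\le\sin\hat\alpha+\sin\alpha. \tag{6}
$$

Where $w>0$, one has $\hat s\neq0$, $|v|\le2\sin\alpha$ and $w/\sin\alpha\le\pi/2$. In particular, $|\Delta|\le2kw$. Since $w$ and $v$ are uniformly Lipschitz in $\hat R$, these bounds show that (5) is a continuous filter.

In Case A, $\mathcal R(z)(p+s\hat Ra_0)=b_0$. Apply (2) and take the inner product with $\hat Ra_0$. In Case B, $\mathcal R(z)\hat Ra_0=p+sb_0$. Apply (2) and take the inner product with $b_0$. Both computations give

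$$
z^\top v=\hat s-s. \tag{7}
$$

Therefore, for either sign of $s$, concavity of the sine on $[0,\pi/2]$ gives

$$
z^\top\Delta\ge\frac{kw}{\sin\alpha}(\cos\hat\alpha-\cos\alpha)\ge\frac k2w^2
$$

when $w>0$. Thus the filter is monotone, and Lemma 2 yields (a)$\Rightarrow$(b)$\Rightarrow$(c).

Now let $\Delta'$ be any continuous monotone filter, with Lipschitz constant $L$. Suppose that $\hat\alpha>\alpha$. Then $s\neq0$, and $v\neq0$ by (6). By (2), the consistent vectors $z$ form two lines, one for each sign of $s$. Their directions are $b_0+p\pm|s|\hat Ra_0$ in Case A and $\hat Ra_0+p\pm|s|b_0$ in Case B. The cross product of the two directions is $\pm2|s|v\ne0$.

A linear function that is nonnegative on a line is constant on it. Hence $\Delta'$ is orthogonal to both directions, so $\Delta'=cv$ for some real $c$. By (7), $c(\hat s-|s|)\ge0$ and $c(\hat s+|s|)\ge0$. Since $|\hat s|<|s|$, this forces $c=0$.

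If $\alpha<\pi/2$, every $\hat R$ is at distance $w$ from the set $\{\hat\alpha>\alpha\}$. Thus $|\Delta'|\le Lw$, and continuity extends this bound to $\alpha=\pi/2$. Lemma 2(a) gives (c)$\Rightarrow$(a).

Finally, given $\theta\in[0,\pi)$, choose $X$ with $\theta/2<\alpha<\pi/2$. Let $u$ be the axis that turns $Xa_0$ toward the nearer of $\pm Q^\top b_0$. Then $\hat\alpha=|\alpha-\theta|$, so $w>0$ if $\theta>0$. At $\theta=0$, the function $\alpha-\hat\alpha$ is smooth and has derivative $1$ in $\theta$. Hence $(\theta,u)$ is detected, and Lemma 3 applies. ∎

The excitation condition can be verified from finitely many instants at which the missing component changes sign. The alignment hypothesis of [7] excludes such instants.

**Lemma 4.** In Theorem 2, let $b_0$ and $Ra_0$ have a common period, and let $s$ change sign at $t_1,\dots,t_N$. Put $b^j=b_0(t_j)$ and $n^j=R(t_j)a_0$. Assume that the vectors $n^j\times b^j$ span $\mathbb R^3$, and that $I_3$ is the only rotation of angle less than $\pi$ satisfying $(b^j)^\top En^j=0$ for all $j$. Then (5) is AGES.

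The proof is given in the Appendix.

**Example 1 (Spinning spacecraft with a two-axis magnetometer).** Let $R=\exp(\omega t[e_3]_\times)$, $a_1=e_2$ and $a_2=e_3$. Let the field direction $b(t)$ be periodic, with period commensurate with the spin. Suppose that the unmeasured component changes sign at six field directions $b^j\neq\pm e_3$ that do not lie on a common quadric cone. Each $n^j$ is then a nonzero multiple of $e_3\times b^j$.

If $(b^j)^\top En^j=0$ for all $j$, the quadratic form $b^\top E[e_3]_\times b$ vanishes identically. So $E[e_3]_\times$ is skew-symmetric with kernel $\mathbb Re_3$ and norm one. It equals $\pm[e_3]_\times$, and $E$ is $I_3$ or a half-turn. Similarly, if $x$ is orthogonal to all $n^j\times b^j$, then $(x^\top b)(e_3^\top b)-(e_3^\top x)|b|^2\equiv0$, which forces $x=0$.

By Lemma 4, the filter converges exponentially from every error below $180^\circ$, although the motion is not rich.

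**Remark 1.** In Case B with constant references, an error about $b_0$ gives $w\equiv0$. By the proof of Theorem 2, it is an equilibrium of every continuous monotone filter. The next result shows that using two different body axes removes this limitation.

For an arbitrary suite, let $\hat y=h(\hat X)$. For $\ell\in\mathbb S^{m-1}$, define

$$
\zeta_\ell=\ell^\top(y-\hat y),\qquad g_\ell=\sum_i\ell_i\,(\hat Ra_i)\times b_i,
$$

$$
G_\ell=\sum_i\ell_i\big((y_i+\hat y_i)I_3-b_ia_i^\top\hat R^\top-\hat Ra_ib_i^\top\big),\qquad \gamma_\ell=[\lambda_{\min}(G_\ell)]_+ .
$$

The product $\zeta_\ell g_\ell$ is the usual gradient innovation for the combined output $\ell^\top y$. The factor $\gamma_\ell$ switches it on only when it cannot increase the error:

$$
\Delta=k\int_{\mathbb S^{m-1}}\gamma_\ell[\zeta_\ell]_+\,g_\ell\,d\ell,\qquad w=\int_{\mathbb S^{m-1}}\gamma_\ell[\zeta_\ell]_+\,d\ell . \tag{8}
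$$

**Theorem 3 (Scalars without a common direction).** Equation (8) defines a continuous monotone filter. It converges exponentially from $\theta_0$ if and only if $\mathrm{PE}(w,\theta_0)$ holds. If $a_1\times a_2\ne0$ and $\beta_1\times\beta_2\neq0$, it is AGES along every rich motion, and also when the references are constant and $R$ is rich.

*Proof.* The integrands are bounded and uniformly Lipschitz. Substituting (1) into $y_i=b_i^\top\mathcal R(z)\hat Ra_i$ and summing with weights $\ell_i$ gives

$$
2z^\top g_\ell=\zeta_\ell+z^\top G_\ell z .
$$

The last term is nonnegative whenever $\gamma_\ell>0$. By the Cauchy–Schwarz inequality,

$$
z^\top\Delta\ge\frac k2\int\gamma_\ell[\zeta_\ell]_+^2\,d\ell\ge c_2w^2
$$

for some $c_2>0$. Also $|\Delta|\le k\sqrt m\,w$. Lemma 2 gives the equivalence.

For the last claim, it suffices by Lemma 3 to detect every $(\theta,u)$. Take $\ell=(1,1,0,\dots,0)/\sqrt2$ and $f=\ell^\top h$. The matrix $\beta_1a_1^\top+\beta_2a_2^\top$ has rank two. Its singular value decomposition therefore gives $U,V\in\mathbf{SO}(3)$ and $\sigma_1,\sigma_2>0$ with $f(UYV^\top)=\sigma_1Y_{11}+\sigma_2Y_{22}$. Hence $f$ has a unique maximizer $X^*$.

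Let $H_x=2xx^\top-I_3$ be the half-turn about a unit vector $x$. Direct substitution gives

$$
x^\top Q^\top G_\ell Qx=f(X)-f(H_x\hat X).
$$

Take $X=X^*$ and $\hat X=\exp(\theta[u]_\times)X^*$ with $\theta<\pi$. Then $H_x\hat X\neq X^*$ for all $x$, so $\gamma_\ell>0$. If $\theta>0$, then $\zeta_\ell>0$ as well. Both inequalities persist for nearby $\ell$, so $w>0$.

For $\theta=0$, take $X=\exp(\kappa[u]_\times)X^*$ with $\kappa>0$ small. Then $\gamma_\ell>0$ at $\hat X=X$ by continuity. Moreover, $f(\exp(t[u]_\times)X^*)=c_0+c\cos t$ with $c>0$, so $\partial\zeta_\ell/\partial\theta=c\sin\kappa>0$. Both inequalities persist for nearby $(\ell,u,X)$, so $(0,u)$ is detected. ∎

The innovations (5) and (8) are not differentiable in general. A smooth one can be obtained from any algebraic redundancy among the outputs.

Let $\hat q$ represent $\hat X$, and put

$$
\mathcal D(r)=-k\operatorname{Im}(r\,\bar{\hat q}),\qquad r\in\mathbb R^4.
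$$

Choose the sign of $q$ so that $q=(1+Q^\top z)\hat q/\sqrt{1+|z|^2}$. Since $x^\top\mathcal D(r)=-k\,r^\top(x\hat q)$ for pure $x$,

$$
z^\top Q\,\mathcal D(r)=k\Big(r^\top\hat q-\sqrt{1+|z|^2}\;r^\top q\Big). \tag{9}
$$

**Theorem 4 (Redundant scalars).** Suppose that a nonzero polynomial vanishes on $h(\mathbf{SO}(3))$, as is always the case for $m\geq4$. Let $P$ be one of least degree, and set

$$
M(y)=\sum_i\frac{\partial P}{\partial y_i}(y)\,(A_i-y_iI_4),\qquad D=\mathcal D(M^2\hat q),\qquad w=|M\hat q| .
$$

This filter is polynomial and monotone. It converges exponentially from $\theta_0$ if and only if $\mathrm{PE}(w,\theta_0)$ holds, and it is AGES along every rich motion.

*Proof.* A polynomial of degree at most $N$ in $h$ is the restriction to $\mathbb S^3$ of a form of degree $2N$. These forms have dimension $\binom{2N+3}{3}$, which is less than $\binom{N+m}{m}$ for $m\ge4$ and large $N$. So $P$ exists when $m\ge4$.

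Differentiating $P\circ h=0$ on $\mathbb S^3$ gives $M(y)q=0$. By (9), $z^\top\Delta=kw^2$, and $|\Delta|\le k\|M\|w$. The map $D$ is quadratic in $\hat q$, hence affine in $\hat X$, and it is polynomial in $y$. Lemma 2 applies.

By minimality of the degree, $\nabla P\neq0$ at some output $h(X)$. There $M\ne0$, because $I_4,A_1,\dots,A_m$ are independent. The quaternions $uq$, $u\in\mathbb S^2$, span $q^\perp$, so $M(uq)\neq0$ for some $u$. Since $w=\sin(\theta/2)|M(uq)|$ at $\hat X=\exp(\theta[u]_\times)X$, the pair $(\theta,u)$ is detected for every $\theta<\pi$. Lemma 3 completes the proof. ∎

**Remark 2.** Three independent scalars with a common direction are an invertible linear image of a unit vector, so they satisfy a quadratic identity. For three orthonormal components, $P=|y|^2-1$ gives $w^2=8(1-y^\top\hat y)$, and Theorem 4 returns the classical cross-product innovation.

### C. The excitation needed by an arbitrary suite

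Fix $\theta^\star\in(0,\pi]$. Let $K\subset\mathbb R^4$ be the closed convex cone generated by the consistent unit quaternions $q'$ with $q'^\top\hat q>\cos(\theta^\star/2)$. The empty set generates $\{0\}$. Define

$$
\rho(\hat R,t)=\operatorname{dist}(\hat q,K).
$$

Thus $\rho>0$ when a hyperplane separates the estimate from all consistent attitudes within distance $\theta^\star$. The cones used here depend semialgebraically on $(\hat q,y)$, so distances to them and projections onto them are Borel.

**Theorem 5 (Convex-hull condition).** Consider any suite, and let $0<\theta_0<\theta^\star$.

(a) If a $\theta^\star$-monotone filter converges exponentially from $\theta_0$ along a motion, then $\mathrm{PE}(\rho,\theta_0)$ holds.

(b) There is a single $\theta_0$-monotone filter that converges exponentially from $\theta_0$ along every motion satisfying $\mathrm{PE}(\rho,\theta_0)$.

*Proof.* (a) Freeze $y$ and consider the flow of $F(\hat q)=\frac12D(\hat X,y)\hat q$ on $\mathbb S^3$. The field $F$ has a Lipschitz constant $L>0$ independent of $y$. Put $n=\hat q(0)-\hat q(1/L)$, and form $K$ at $\hat q(0)$.

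Each generator $q'$ of $K$ is a possible true attitude with error below $\theta^\star$. By monotonicity, $q'^\top\hat q$ does not decrease along the flow. Hence $n^\top x\le0$ for all $x\in K$. Since $n^\top\hat q(0)=|n|^2/2$, it follows that $|n|\le2\rho$.

Let $F_0=F(\hat q(0))$. Gronwall's inequality gives $|\hat q(\tau)-\hat q(0)|\le|F_0|(e^{L\tau}-1)/L$. Integrating once more,

$$
|n+F_0/L|\le(e-2)|F_0|/L,\qquad\text{so}\qquad |n|\ge(3-e)|F_0|/L .
$$

Thus $|\Delta|=2|F_0|\le4L\rho/(3-e)$, and Lemma 2(a) applies.

(b) Choose $0<3\kappa<\theta^\star-\theta_0$. Take a finite smooth partition of unity $\chi_j(\hat X)$ subordinate to open balls of radius $\kappa$, whose centers have quaternions $q^j$. Let $K_j(y)$ be the closed convex cone generated by the consistent $q'$ with $q'^\top q^j\ge\cos(\theta_0/2+\kappa)$. On the $j$th ball, choose the sign of $\hat q$ so that $\hat q^\top q^j>0$, and set

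$$
r_j=\hat q-\operatorname{proj}_{K_j}\hat q,\qquad D=\sum_j\chi_j\,\mathcal D(r_j),\qquad w=\sum_j\chi_j|r_j| .
$$

The cones $K_j$ do not depend on $\hat q$, and projections are nonexpansive. So $D$ and $w$ are uniformly Lipschitz in $\hat X$, and $|\Delta|\le kw$.

When $\chi_j>0$, the triangle inequality on $\mathbb S^3$ gives two facts. First, $K_j\subset K$, so $w\ge\rho$. Second, $q\in K_j$ if $\tilde\theta<\theta_0+\kappa$. In that case, the properties of projection onto a cone give $r_j^\top q\le0$ and $r_j^\top\hat q=|r_j|^2$. By (9) and Jensen's inequality, $z^\top\Delta\ge kw^2$. Lemma 2(b) applies. ∎

**Remark 3.** The local results of [7] assume $\sin\alpha\le\epsilon<1$ and persistent excitation of $x=b_0$ (Case A) or $x=Ra_0$ (Case B). They guarantee convergence from $\theta_0$ when $\cos(\theta_0/2)\cos\theta_0>\epsilon$.

Take $\theta^\star=\arccos\epsilon$. The two circles of consistent attitudes are at distance $\pi-2\alpha\ge2\theta^\star$. For errors $E$ below $\theta^\star$, only the true circle contributes to $K$, and so $\rho\ge|(E-I_3)x|/2$. For the suites considered here, Theorem 5(b) therefore gives exponential convergence under the same hypotheses whenever $\cos\theta_0>\epsilon$.

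### D. Proof of Theorem 1

Part 1 follows by applying Theorem 2 or Theorem 3 to the first two scalars. The existence claims in Part 3 follow from Theorem 4 and Remark 2. It remains to prove the obstructions. Write $q=(\xi,\eta)\in\mathbb C^2$, with $\xi=q_0+\mathrm iq_3$ and $\eta=q_1+\mathrm iq_2$, where $q_0$ is the scalar part.

*One scalar, any radius.* After constant changes of frame, $a_1=\beta_1=e_3$ and $h=|\xi|^2-|\eta|^2$. Suppose that a filter converges exponentially from $\theta_0$ along every rich motion. By Lemma 1 it is $\theta_0$-monotone. Theorem 5(a), with $\theta^\star=\theta_0$, gives $\mathrm{PE}(\rho,\theta_0/2)$ along the analytic rich motion of Section II. Along that motion, $|y|<1$ almost everywhere.

If $|y|<1$, then $\xi\eta\ne0$. For small $\kappa>0$, the four quaternions

$$
(e^{\pm\mathrm i\kappa}\xi,\eta),\qquad(\xi,e^{\pm\mathrm i\kappa}\eta)
$$

are consistent, close to $q$ and linearly independent. Their sum is $2(1+\cos\kappa)q$. So $q$ is interior to the cone they generate, and $\rho(ER(t),t)=0$ for all $E$ sufficiently close to $I_3$.

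Also $\rho\le\theta(E)$ for $\theta(E)<\theta_0$, because $q\in K$. By dominated convergence, $\theta(E)^{-1}\int_0^\delta\rho\,dt\to0$ as $E\to I_3$, for every $\delta$. This contradicts the excitation condition.

*One scalar, general innovations.* Suppose that an innovation has the stability and attraction properties in Part 2. We first show that a solution starting at a half-turn $H_u$ remains a half-turn along every rich motion.

If it did not, it would converge. Then every point of the noncontractible loop $\{\exp(\phi[u]_\times)\}$ would converge. By uniform stability, continuous dependence and compactness, the flow would carry the whole loop into the contractible set $\{\tilde\theta<\pi/2\}$ in finite time. This is impossible.

Richness is unaffected by changing a motion on a bounded interval. Any values of $(t_0,Q,R,\Omega)$ thus occur on a rich motion that is smooth near $t_0$. At $\tilde R=H_u$, the scalar part of the error quaternion has derivative $\mp u^\top\Delta/2$. Therefore $u^\top\Delta=0$ whenever $H_u\hat R$ is consistent.

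Assume $|y|<1$ and $y+\hat y\ne0$. For every unit $x$ with $b_1^\top x=y$, the half-turn about $\hat Ra_1+x$ maps $\hat Ra_1$ to $x$, and so gives a consistent attitude. The vectors $\hat Ra_1+x$ form a circle in a plane that misses the origin, so they span $\mathbb R^3$. Hence $\Delta=0$. By continuity $\Delta$ vanishes identically, which contradicts attraction. This proves Part 2.

*Smooth filters.* Suppose that a $C^1$ filter is AGES along every rich motion. It is monotone by Lemma 1. Letting $z\to0$ in all directions gives $D(X,h(X))=0$. Let $J(X)$ be the derivative of $D(\cdot,h(X))$ at $X$.

Suppose that $X'=\mathcal R(z')X$ has the same output $y$ as $X$. Monotonicity with true attitude $X'$ shows that

$$
\hat X\longmapsto \big(\mathcal R^{-1}(X'\hat X^\top)\big)^\top D(\hat X,y)
$$

is nonnegative near $X$. It vanishes at $X$, so its derivative there vanishes:

$$
z'^\top J(X)=0 .
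$$

Call $X$ *spanning* if the consistent quaternions not orthogonal to $q$ span $\mathbb R^4$. At such a point the vectors $z'$ span $\mathbb R^3$, so $J(X)=0$.

If spanning points are dense, then $J\equiv0$ and $|\Delta|=o(\tilde\theta)$ uniformly. For any $\gamma>0$, all sufficiently small errors then satisfy $\tilde\theta(t)\ge e^{-\gamma t/2}\tilde\theta(0)$. This contradicts exponential convergence. It remains to prove density for every suite with $m=2$ and for one suite with $m=3$.

For $m=2$, choose frames in which all $a_j,\beta_j$ are orthogonal to $e_3$. Identifying $e_3^\perp$ with $\mathbb C$, the upper-left block of $X$ acts by $a\mapsto\xi^2a+\eta^2\bar a$. Put $\xi^2=\nu e^{\mathrm i\phi}$ and $\eta^2=(1-\nu)e^{\mathrm i\psi}$, with $0<\nu<1$. Then, for constants $\phi_j,\psi_j$,

$$
h_j=\nu\cos(\phi+\phi_j)+(1-\nu)\cos(\psi+\psi_j).
$$

The determinant of $\partial(h_1,h_2)/\partial(\nu,\psi)$ is $-(1-\nu)$ times

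$$
\cos(\phi+\phi_1)\sin(\psi+\psi_2)-\cos(\phi+\phi_2)\sin(\psi+\psi_1)-\sin(\psi_2-\psi_1).
$$

If this vanished identically, averaging over $\phi$ would give $\psi_2=\psi_1+n\pi$ for an integer $n$. Then $\cos(\phi+\phi_2)=(-1)^n\cos(\phi+\phi_1)$, so $h_2=\pm h_1$, contrary to independence. By symmetry, the determinant with respect to $(\nu,\phi)$ does not vanish identically either.

By analyticity, on a dense set both determinants are nonzero and $\nu\neq1/2$. At such a point, the consistent set contains an arc through $(\xi,\eta)$ with $\dot\phi\ne0$ and $\dot\psi\neq0$. It also contains the mirror arc through $(\xi,-\eta)$, a point that is not orthogonal to $q$. The real span of these two short arcs contains $(\xi,\pm\eta)$ and $(\dot\xi,\pm\dot\eta)$, and is therefore $\mathbb C^2$. So the point is spanning.

For $m=3$, take $a_i=\beta_i=e_i$. The outputs $X_{11},X_{22},X_{33}$ depend only on the squares $q_j^2$. If no $q_j^2$ equals $0$ or $1/2$, then $q$ and its four single sign changes are consistent, are not orthogonal to $q$, and span $\mathbb R^4$. This proves Part 3. ∎

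## IV. Conclusion

For exact measurements and rich motions, two independent scalars are necessary and sufficient for almost-global exponential complementary filtering. They need not determine a vector or share a direction. Continuous differentiability raises the minimum to three, and four scalars always admit a polynomial filter. These results come from one constraint: a filter that works along every rich motion must never move away from any attitude consistent with the current measurement.

The obstructions do not apply to observers with additional states, such as [5]. They also do not address an exceptional null set that varies with the motion, or a filter tuned to a known bound on the rotation rates. Gyroscope bias, noise and numerical performance are not studied here.

## V. Appendix

### A. Proof of Lemma 1

The rate $\dot{\tilde\theta}$ depends only on $X$ and $Q^\top\tilde RQ=\hat XX^\top$, and it is continuous in the latter for $0<\tilde\theta<\pi$. Suppose that it is positive at $X=X_0$ and $Q^\top\tilde RQ=E_0=\exp(\theta_1[u_0]_\times)$, with $0<\theta_1<\theta^\star$. Choose $c>0$ and $0<2\kappa<\min(\theta_1,\pi-\theta_1)$ such that

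$$
\dot{\tilde\theta}\ge c\quad\text{when } X=X_0 \text{ and } d(Q^\top\tilde RQ,E_0)\le2\kappa .
$$

Let $\bar\Delta$ bound $|\Delta|$. Choose $T_1,T_2>0$ with $\bar\Delta(T_1+T_2)\le\kappa$ and $\bar\Delta T_1\le cT_2$. Let $Z_0,Z_1,\dots$ be dense in $\mathbf{SO}(3)^2$.

Start with $\tilde\theta(0)=\theta_1$ and construct the motion in cycles of length $T_1+T_2$. At the start of cycle $n\ge1$, let $u$ be an axis of $\tilde R$, and choose $Q_n$ with $Q_nu_0=u$. During the first $T_1$ time units, move along geodesics to $Z_j$, where $2^j$ is the largest power of two dividing $n$, and then to $(Q_n,Q_nX_0)$. Rest there for time $T_2$. The speeds are uniformly bounded and $Z_j$ is visited every $2^{j+1}$ cycles, so the motion is rich.

The error moves by at most $\kappa$ in a cycle. A cycle starting with $\tilde\theta>\theta_1+\kappa$ therefore ends with $\tilde\theta\geq\theta_1$. If a cycle starts with $\tilde\theta\in[\theta_1,\theta_1+\kappa]$, then $d(Q_n^\top\tilde RQ_n,E_0)\le2\kappa$ throughout it. The net change of $\tilde\theta$ is then at least $cT_2-\bar\Delta T_1\ge0$.

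By induction, $\tilde\theta\ge\theta_1$ at the end of every cycle. This contradicts convergence. ∎

### B. Proof of Lemma 2

Consider the solution with $\tilde R(t)=E$, where $\theta(E)\le\theta_0$. Put $x(\tau)=d(\tilde R(\tau),E)$, so that $x(\tau)\le\int_t^\tau|\Delta|$.

(a) Choose $\delta$ with $Ce^{-\gamma\delta}\le1/2$. Then $x(t+\delta)\ge\theta(E)/2$. If $L$ is the Lipschitz constant of the filter, then $|\Delta|\le c_1w(ER,\tau)+Lx$. Gronwall's inequality gives

$$
\frac{\theta(E)}2\le c_1e^{L\delta}\int_t^{t+\delta}w(ER(\tau),\tau)\,d\tau .
$$

(b) By (4), $W$ is nonincreasing and $\{\tilde\theta\le\theta_0\}$ is forward invariant. Put $I=\int_t^{t+\delta}w(\hat R(\tau),\tau)\,d\tau$. Then $x\le c_1I$ on this interval. With $L_w$ the Lipschitz constant of $w$, the excitation condition gives

$$
\mu\,\tilde\theta(t)\le(1+L_wc_1\delta)I .
$$

By (4) and the Cauchy–Schwarz inequality,

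$$
W(t)-W(t+\delta)\ge\frac{c_2I^2}{\delta}\ge\frac{c_2\mu^2}{\delta(1+L_wc_1\delta)^2}\,\tilde\theta(t)^2 .
$$

On $[0,\theta_0]$, $W$ lies between two positive multiples of $\tilde\theta^2$. Hence $W$ contracts by a fixed factor over every interval of length $\delta$. ∎

### C. Proof of Lemma 3

The error $E=\exp(\theta[u]_\times)$ corresponds to $\hat X=\exp(\theta[Q^\top u]_\times)X$. A suitable $Q$ takes any $u$ to a detected axis. So each point of $[0,\theta_0]\times\mathbb S^2$ has a neighborhood, a constant $c>0$ and a nonempty open set $U$ such that $w\ge c\,\theta(E)$ on that neighborhood whenever $(Q,R)\in U$.

Finitely many such neighborhoods cover $[0,\theta_0]\times\mathbb S^2$. For each associated $U$, a rich motion visits a ball compactly contained in $U$ with bounded gaps. Being Lipschitz, it spends a fixed positive time in $U$ during every sufficiently long interval. This proves the excitation condition.

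If every pair is detected, no rotation of the axis is needed, and the same argument works with $Q\equiv I_3$. ∎

### D. Proof of Lemma 4

Fix $\theta_0<\pi$. For the estimate $ER$, put

$$
\sigma_E(t)=\hat s-s=b_0^\top(E-I_3)Ra_0 .
$$

The spanning assumption says that $E\mapsto(\sigma_E(t_j))_j$ has an injective derivative at $I_3$. The second assumption says that this map has no other zero with $\theta(E)\le\theta_0$. By compactness, $\max_j|\sigma_E(t_j)|\ge c\,\theta(E)$ on that set, for some $c>0$.

The Lipschitz constant of $\sigma_E$ in time is at most a fixed multiple of $\theta(E)$. So, for $E\ne I_3$, $\sigma_E$ keeps its sign and satisfies $|\sigma_E|\ge c\,\theta(E)/2$ on an interval centered at some $t_j$, of length independent of $E$. Shorten this length, uniformly in $j$, so that $s$ has opposite signs on the two halves of the interval. On the half where $s\sigma_E\ge0$,

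$$
w\ge\cos\hat\alpha-\cos\alpha=|s+\sigma_E|-|s|=|\sigma_E| .
$$

Periodicity gives $\mathrm{PE}(w,\theta_0)$, and Theorem 2 applies. ∎
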